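# Optimal Locally Self-concordant Barrier Functions and the Shape of Level Sets

Claude

*Autonomous unpublished manuscript*

*Bai, Lesaja, Mansouri, Roos and Zangiabadi localized the notion of self-concordance, and gained up to a factor of two in the complexity number along the central path. We determine what an arbitrary smooth convex barrier function can gain if self-concordance is required only within a fixed radius $R>0$ of its central path. For a linear problem whose optimal face has codimension $k\ge2$, the best complexity number is, up to factors depending only on $R$, the square root of the Banach–Mazur distance between a ball and a cross-section of the domain at that face. For nondegenerate problems it is $(1-e^{-R}+o(1))\sqrt k$. For problems with $O(k)$ inequalities it is at least of order $k^{1/4}$. This order is attained on self-dual problems where every self-concordant barrier needs order $\sqrt k$. If the gradient inequality is imposed everywhere, a similar formula, involving all level sets, holds for every bounded convex domain. The barriers attaining these bounds depend on the optimal set and are not claimed to be efficiently computable.*

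**Keywords:** *Linear optimization, Interior-point method, Local self-concordance, Complexity number, Lower bound, Banach–Mazur distance.*

**AMS Subject Classification:** 90C05, 90C51, 52A20.

## 1. Introduction

The interior-point methods (IPMs) that grew out of Karmarkar's algorithm [11] are usually analyzed with the self-concordant barrier functions (SCBFs) of Nesterov and Nemirovskii [12]. An SCBF has two parameters: $\kappa$ bounds its third derivative and $\nu$ its first derivative, both in terms of the second. The iteration bound is proportional to the *complexity number* $\kappa\sqrt\nu$; see also Glineur [6].

The domain limits this number. If a boundary point of a polyhedron lies on exactly $k$ facets, with linearly independent normals, then every SCBF satisfies

$$\kappa\sqrt\nu\ge\sqrt k \tag{1}$$

[12, Proposition 2.3.6]. For other domains, lower bounds are due to Güler and Tunçel [8], Hildebrand [9], Bubeck et al. [3], and Pirau and Hildebrand [14]. All of these assume self-concordance on the whole domain.

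A short-step method, however, visits only a narrow neighborhood of the central path. Bai et al. [1] therefore introduced local parameters $\kappa(x)$ and $\nu(x)$, and estimated them for kernel-function based barriers on the self-dual linear optimization (LO) problem. Along the central path their bounds on the complexity number come down to $\frac12\sqrt{2n}$, against $\sqrt{2n}$ for the logarithmic barrier. This raises the question of what replaces (1) in the local theory.

We answer it for barriers whose bound $\nu$ holds on the central path and whose bound $\kappa$ holds within distance $R/\kappa$ of the path, in the Hessian metric. A positive radius is part of our hypotheses, since Newton's method works off the path. Let $\gamma_R$ be the infimum of the complexity numbers of such barriers. For an LO problem whose optimal face has codimension $k\geq2$ we prove

$$(1-e^{-R})\sqrt{\alpha(S)}\ \le\ \gamma_R\ \le\ \sqrt2\,\max\{1,R\sqrt{\alpha(S)}\}. \tag{2}$$

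Here $S$ is a cross-section of the domain at the optimal face, and $\alpha(S)$ is its Banach–Mazur distance to a ball. For fixed $R$ we also obtain the following.

- If $S$ is a simplex, as it is for nondegenerate problems, then $\gamma_R\ge(1-e^{-R})\sqrt k$. This is asymptotically exact as $k\to\infty$.
- If there are $O(k)$ inequalities, then $\gamma_R=\Omega(k^{1/4})$. This order is attained on a self-dual problem, by a barrier with the classical central path.
- If the bound $\nu$ is required everywhere, then on every bounded convex domain the best complexity number has order $\sqrt{\alpha^*}$, where $\alpha^*$ is the supremum of $\alpha$ over the level sets.

It is classical that an SCBF yields an ellipsoidal rounding with ratio $O(\kappa^2\nu)$; see [12] and Jarre [10]. Pirau and Hildebrand [14] use such roundings to obtain lower bounds. For SCBFs the rounding bound can be far from the truth, as the cube shows. What is new here is that a bound of this type survives for LO when only convexity is assumed away from the path, and that in the local theory it has a converse.

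Section 2 contains the definitions and shows that they suffice for the full-Newton step method. Sections 3 and 4 prove the lower and upper bounds for LO, and Section 5 applies them to self-dual problems. Section 6 treats convex domains, and Section 7 contains closing remarks.

**Notations:** The all-one vector is $\mathbf e$, and logarithms and quotients of vectors are coordinate-wise. When a direction $h$ is fixed, primes denote derivatives along $h$. Curves are piecewise $C^1$, and $\operatorname{cone}T=\{\lambda w:\lambda>0,\ w\in T\}$. For a compact convex set $B$ of positive dimension, $\alpha(B)$ is the least $\alpha$ such that $a+E\subseteq B\subseteq b+\alpha E$ for some points $a,b$ and some ellipsoid $E$ centered at $0$. In that case also

$$a+E\subseteq B\subseteq a+2\alpha(B)E. \tag{3}$$

## 2. Self-concordance near the Central Path

Let $D\subset\mathbb R^n$ be nonempty, open and convex, let $c\ne0$, and suppose that

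$$(P)\qquad\min\{c^Tx:x\in\overline D\}$$

has an optimal solution. We write $t(x)$ for $c^Tx$ minus the optimal value.

By a *barrier function* we mean a $C^3$ function $\varphi:D\to\mathbb R$ with positive definite Hessian that tends to infinity at the boundary of $D$, and for which $c^Tx/\mu+\varphi(x)$ has a minimizer $x(\mu)$ for every $\mu>0$. Put $\|h\|_x=\nabla^2\varphi(x)[h,h]^{1/2}$. The local parameters of [1] are

$$\kappa(x)=\max_{\|h\|_x=1}\tfrac12\nabla^3\varphi(x)[h,h,h],\qquad \nu(x)=\max_{\|h\|_x=1}(\nabla\varphi(x)[h])^2 .$$

Lengths of curves are measured in the norms $\|\cdot\|_x$, as in Nesterov and Todd [13].

**Definition 2.1.** Let $\kappa,\nu,R>0$. A barrier function is a *$(\kappa,\nu,R)$-barrier* for $(P)$ if, for every $\mu>0$, we have $\nu(x(\mu))\le\nu$, and $\kappa(y)\le\kappa$ at each point $y$ joined to $x(\mu)$ by a curve of length less than $R/\kappa$. The infimum of $\kappa\sqrt\nu$ over all such barriers is denoted by $\gamma_R$.

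Throughout the paper,

$$\rho:=1-e^{-R}.$$

If $\varphi$ is a $(\kappa,\nu,R)$-barrier, then $\kappa^2\varphi$ is a $(1,\kappa^2\nu,R)$-barrier. So we may take $\kappa=1$ when convenient.

Differentiating $\nabla\varphi(x(\mu))=-c/\mu$ gives

$$\nu(x(\mu))=\frac{d}{d\mu}t(x(\mu))=-\mu\frac d{d\mu}\varphi(x(\mu))=\mu^2\Big\|\frac{dx}{d\mu}\Big\|^2_{x(\mu)}. \tag{4}$$

Hence $\varphi(x(\mu))\ge\varphi(x(1))$ for $\mu\le1$. For these $\mu$ and any $y\in D$, minimality gives $t(x(\mu))\le t(y)+\mu(\varphi(y)-\varphi(x(1)))$. Thus $t(x(\mu))\to0$ as $\mu\to0$, and (4) yields

$$t(x(\mu))\le\nu\mu. \tag{5}$$

We also use the inequality $|\nabla^3\varphi(y)[h,h,v]|\le2\kappa(y)\|h\|_y^2\|v\|_y$ [12, Appendix 1]. It implies that along a curve of length $\ell$ on which $\kappa(y)\le1$, the norm of a fixed vector changes by at most a factor $e^\ell$.

**Lemma 2.2.** *Suppose that $\kappa(y)\le1$ on all curves from $x$ of length less than $R$.*

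*(i) If $\|h\|_x<\rho$, then $x+h\in D$, and the segment from $x$ to $x+h$ has length at most $-\log(1-\|h\|_x)$.*

*(ii) For every $y\in D$,*

$$\varphi(y)\ge\varphi(x)+\nabla\varphi(x)[y-x]+\rho\|y-x\|_x-R .$$

**Proof.** Let $\|h\|_x=1$, $f(\tau)=\varphi(x+\tau h)$, $\sigma=\sqrt{f''}$ and $\ell(\tau)=\int_0^\tau\sigma$. Let $J$ be the interval of those $\tau\ge0$ for which $x+\tau h\in D$ and $\ell(\tau)<R$. On $J$ we have $|\sigma'|\le\sigma^2$, so

$$1-\tau\le1/\sigma\le1+\tau,\qquad\sigma\ge e^{-\ell}.$$

On $J\cap[0,\rho)$ the function $f$ is therefore bounded, and $\ell(\tau)\le-\log(1-\tau)<R$. Since $\varphi$ is a barrier, $J$ contains $[0,\rho)$. This proves (i).

On $J$ we also have $\ell(\tau)\ge\log(1+\tau)$, and hence

$$f'(\tau)-f'(0)=\int_0^\tau\sigma\ell'\ge1-e^{-\ell(\tau)}\ge\frac\tau{1+\tau}.$$

If the ray continues in $D$ beyond $J$, then $\ell=R$ at the end of $J$. From there on $f'(\tau)-f'(0)\ge\rho$, by convexity. So $f'(\tau)-f'(0)\ge\min\{\rho,\tau/(1+\tau)\}$ whenever $\tau\geq0$ and $x+\tau h\in D$. Integration gives (ii), because the positive part of $\rho-\tau/(1+\tau)$ has integral $R-\rho\le R$. □

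The next result is the usual short-step analysis. We include it to confirm that Definition 2.1 asks for enough.

**Proposition 2.3.** *Let $\varphi$ be a $(\kappa,\nu,R)$-barrier, $\gamma=\kappa\sqrt\nu$ and $0<\varepsilon<2\nu\mu_0$. Starting at $x(\mu_0)$, repeatedly multiply $\mu$ by $e^{-\rho/(16\gamma)}$ and take a full Newton step for $c^Tx/\mu+\varphi(x)$. The iterates stay in $D$, and $t(x)\le\varepsilon$ holds after at most*

$$\Big\lceil\frac{16\gamma}\rho\log\frac{2\nu\mu_0}\varepsilon\Big\rceil$$

*iterations.*

**Proof.** Take $\kappa=1$ and $r=\rho/8$. We show that the inequality $\|x-x(\mu)\|_{x(\mu)}\le0.4r$ is preserved. By (4), the new center $y$ is joined to the old one by an arc of length at most $r/2$. Hence $\|x-y\|_y\le e^{r/2}(0.4r+0.5r)\le r$.

By Lemma 2.2(i), the local norms on the segment from $y$ to $x$ agree within a factor $8/7$. The Newton iterate satisfies

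$$x^+-y=(I-\nabla^2\varphi(x)^{-1}\bar H)(x-y),$$

where $\bar H$ is the mean Hessian on this segment. Therefore $\|x^+-y\|_y\le\frac87\cdot\frac{15}{49}\cdot\frac87\,r\le0.4r$.

Lemma 2.2(i) now shows that each iterate $x$ and its reflection $2x(\mu)-x$ lie in $D$. So $t(x)\le2\nu\mu$ by (5), and the bound follows. □

## 3. Lower Bound for LO Problems

In Sections 3–5, $\overline D$ is given by $m$ inequalities $s_i(x)\ge0$, with nonconstant affine functions $s_i$. We place the origin in the relative interior of the optimal face. Let $Z$ be the linear span of this face and $W$ a complementary subspace. We assume that $k:=\dim W\ge2$.

Let $\mathcal I$ index the inequalities that are active at the origin. The functions $t$ and $s_i$, $i\in\mathcal I$, are linear and vanish on $Z$. Put

$$K=\{w\in W:s_i(w)\ge0,\ i\in\mathcal I\},\qquad S=\{w\in K:t(w)=1\}.$$

Then $\overline D\subseteq K+Z$, and the two sets coincide near the origin. It follows that $t>0$ on $K\setminus\{0\}$, so $S$ is a polytope of dimension $k-1$. Up to affine equivalence it does not depend on the choices made. If the functions $s_i$, $i\in\mathcal I$, are linearly independent, we call the problem *nondegenerate*. In that case $S$ is a simplex.

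**Theorem 3.1.** *We have $\gamma_R\ge\rho\sqrt{\alpha(S)}$. If $S$ is a simplex, then $\gamma_R\ge\rho\sqrt k$.*

**Proof.** Let $\varphi$ be a $(1,\nu,R)$-barrier, and put $|h|_\mu=\rho\mu\|h\|_{x(\mu)}$. For $\mu\le1$ and $y\in D$, Lemma 2.2(ii) gives

$$|y-x(\mu)|_\mu\le t(y)+\mu\big(\varphi(y)-\varphi(x(1))+R\big).$$

We have no bound on $\varphi(y)$, but it is finite and independent of $\mu$. Hence

$$\limsup_{\mu\to0}|y-x(\mu)|_\mu\le t(y). \tag{6}$$

Applying (6) to $n+1$ affinely independent points of $D$ shows that, for small $\mu$, the norms $|\cdot|_\mu$ are bounded by one fixed norm. So (6) extends to all $y\in\overline D$. Taking $y=0$ gives $|x(\mu)|_\mu\to0$. Thus $\limsup|y|_\mu\le t(y)$ on $\overline D$, and by homogeneity also on $K$. Applying this to the vertices of $S$, we obtain

$$\eta(\mu):=\max_{w\in S}|w|_\mu\le1+o(1).$$

Let $E=\{h\in W:t(h)=0,\ |h|_\mu\le1\}$. Then $S\subseteq b+\eta(\mu)E$, where $b$ is the point of least norm $|\cdot|_\mu$ in the affine hull of $S$.

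Next, let $w(\mu)$ be the projection of $x(\mu)$ onto $W$ along $Z$. By Lemma 2.2(i),

$$w(\mu)+h\in K\qquad\text{if }h\in W,\ |h|_\mu\le\rho^2\mu. \tag{7}$$

Dividing by $t(w(\mu))\le\nu\mu$, we see that $S$ contains a translate of $(\rho^2/\nu)E$. Hence $\alpha(S)\le\eta(\mu)\nu/\rho^2$. Letting $\mu\to0$ proves the first claim.

If $S$ is a simplex with vertices $w_1,\dots,w_k$, write $w(\mu)=\sum\xi_iw_i$. Taking $h=-\rho^2\mu w_i/\eta(\mu)$ in (7) gives $\xi_i\ge\rho^2\mu/\eta(\mu)$. Since $\sum\xi_i\le\nu\mu$, we get $\nu\ge\rho^2k$. □

For polytopes, (1) follows by letting $R\to\infty$. The theorem also limits what degeneracy can bring.

**Corollary 3.2.** *There is an absolute constant $c_0>0$ such that*

$$\gamma_R\ge c_0\,\rho\Big(\frac k{\log(1+m/k)}\Big)^{1/4}.$$

**Proof.** Let $d=k-1$. The convex hull of $m>d$ points in the unit ball of $\mathbb R^d$ has at most $(C\log(1+m/d)/d)^{d/2}$ times the volume of the ball, where $C$ is absolute (Bárány and Füredi [2], Carl and Pajor [4]). By (3) we may assume that $S$ lies between the balls of radii $1$ and $2\alpha(S)$ about $0$. Its polar is then the convex hull of at most $m$ points of the unit ball, and contains the ball of radius $1/(2\alpha(S))$. So $4\alpha(S)^2\ge d/(C\log(1+m/d))$. Now use $d\geq k/2$ and Theorem 3.1. □

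The barrier terms in [1] depend on $\mu$, so (4) need not hold for them. The proof of Theorem 3.1 used only two consequences of (4): the inequality (5), and an upper bound on $\varphi(y)-\varphi(x(\mu))$ for fixed $y$ and small $\mu$. The second holds in [1], because the barrier term of the kernel function is decreasing. So the theorem covers those functions too, provided that $\nu$ is taken large enough for (5) to hold.

## 4. Barrier Functions that Attain the Lower Bound

### 4.1. Extension from a Neighborhood of a Ray

We first give conditions under which a function defined near a ray of $K$ can be completed to a barrier function. The main one is that it decreases along every direction of $K$. Interiors of subsets of $S$ are taken in the affine hull of $S$.

**Lemma 4.1.** *Let $T\subset\operatorname{int}S$ be compact and convex, let $T_0\subset\operatorname{int}T$ be compact, and let $a\in T_0$. Let $f$ be smooth near $\operatorname{cone}T$ in $W$, with $f(\lambda w)=f(w)-\nu\log\lambda$. Suppose that*

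*(a) at each $y\in T$, $f$ has a positive definite Hessian, $\kappa(y)\le\kappa$, and $\nabla f(y)[w]<0$ for all $w\in S$;*

*(b) $\nabla f(a)[w]=-\nu t(w)$ for all $w\in W$;*

*(c) every curve in $\operatorname{cone}T$ from $a$ of length less than $R/\kappa$ stays in $\operatorname{cone}T_0$.*

*Then $(P)$ has a $(\kappa,\nu,R)$-barrier.*

**Proof.** Put $G=e^{-f/\nu}$. Homogeneity gives $\nabla f(y)[h]=-\nabla^2f(y)[y,h]$ and $\nabla^2f(y)[y,y]=\nu$. By the Cauchy–Schwarz inequality,

$$G''=-\frac G\nu\Big(f''-\frac{f'^2}\nu\Big)$$

is negative unless $h$ is parallel to $y$. So the restriction $g$ of $G$ to $T$ has a negative definite Hessian. Its tangent planes $w\mapsto\nabla G(y)[w]$ are positive on $S$ by (a). Their minimum $\bar g$ over $y\in T$ is concave on the affine hull of $S$, positive on $S$, and equal to $g$ on $T$.

We smooth $\bar g$ as in Ghomi [5]. Let $g_\delta$ be its convolution with a mollifier of radius $\delta$, minus $\delta\|w\|^2$. Then $g_\delta$ has a negative definite Hessian. As $\delta\to0$, it tends to $\bar g$ uniformly on $S$, and in $C^2$ on compact subsets of $\operatorname{int}T$. Let $\zeta$ be a smooth cutoff function, supported in $\operatorname{int}T$ and equal to $1$ near $T_0$. For small $\delta$, the function $\tilde g=\zeta g+(1-\zeta)g_\delta$ is positive on $S$ and has a negative definite Hessian there. Hence

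$$\tilde f(w)=-\nu\log\big(t\,\tilde g(w/t)\big),\qquad t=t(w),$$

has a positive definite Hessian on $K\setminus\{0\}$ and equals $f$ near $\operatorname{cone}T_0$. Moreover, $\tilde f+\nu\log t$ is bounded, and $\tilde f'^2\le\nu\tilde f''$. By (c) and homogeneity, curves of $\tilde f$-length less than $R/\kappa$ that start on the ray through $a$ stay in $\operatorname{cone}T_0$.

Let $\chi(u)=\max\{1/u-1,0\}^4$, a convex $C^3$ function on $(0,\infty)$. Choose $\omega>0$ such that $s_i>\omega$ on $T_0$ for $i\in\mathcal I$, and $s_i(0)>\omega$ for $i\notin\mathcal I$. For $x=w+z\in D$, with $w\in W$ and $z\in Z$, and for $A>0$, define

$$\varphi_K(w)=\tilde f(w)+\sum_{i\in\mathcal I}t\,\chi\Big(\frac{s_i(w)}{\omega t}\Big),\qquad \varphi(x)=\varphi_K(w)+A(t+\|z\|^2)+\sum_{i\notin\mathcal I}\chi\Big(\frac{s_i(x)}\omega\Big). \tag{8}$$

All terms are convex, and the Hessian of $\varphi$ is positive definite. At a boundary point with $t=0$ the term $\tilde f$ tends to infinity. At any other boundary point one of the $\chi$-terms does.

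Without the $\chi$-terms, the $\mu$-center is $x(\mu)=\nu\mu a/(1+A\mu)$, by (b). For large $A$ these points lie in $D$. The $\chi$-terms can only increase lengths. So on a curve from $x(\mu)$ of $\varphi$-length less than $R/\kappa$ we have $w\in\operatorname{cone}T_0$ and $\|z\|\le R/(\kappa\sqrt A)$. Also $\tilde f$ changes by at most $R\sqrt\nu/\kappa$, whence $t=O(1/A)$ uniformly in $\mu$.

For large $A$ the $\chi$-terms therefore vanish near all these curves. It follows that $x(\mu)$ is the $\mu$-center of $\varphi$, and that $\kappa(y)\le\kappa$ on the curves. Finally, (4) gives $\nu(x(\mu))=\nu/(1+A\mu)^2\le\nu$. □

The same argument shows that $\varphi_K$ is a $(\kappa,\nu,R)$-barrier for minimizing $t$ over $K$, with the ray through $a$ as its central path.

### 4.2. Upper Bound for an Arbitrary Cross-section

We use the barrier of a Lorentz cone whose width is the geometric mean of the inner and outer radii of $S$.

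**Theorem 4.2.** *If $a+E\subseteq S\subseteq a+\beta E$ for an ellipsoid $E$ centered at $0$, then $\gamma_R\le\max\{\sqrt2,R\sqrt\beta\}$.*

**Proof.** Write $w=ta+y$ with $t(y)=0$, and use coordinates for $y$ in which $E$ is the unit ball. Put

$$\nu=\max\{2,R^2\beta\},\qquad f(w)=-\frac\nu2\log\Big(t^2-\frac{\|y\|^2}\beta\Big).$$

The number $r_0=\sqrt\beta\tanh(R/\sqrt\nu)$ is less than $1$. Choose $r\in(r_0,1)$, and let $T_0=a+r_0E$ and $T=a+rE$.

The function $f$ is $\nu/2\ge1$ times the standard SCBF of a Lorentz cone [12], so we may take $\kappa=1$. If $\|y\|\le r$ and $\|\bar y\|\le\beta$, then

$$\nabla f(a+y)[a+\bar y]=-\nu\,\frac{\beta-y^T\bar y}{\beta-\|y\|^2}<0 .$$

This gives (a), and the case $y=0$ gives (b).

For (c), fix a point $w$ with $y\ne0$, and let $v=y/\|y\|$. Consider the linear forms $p_\pm=t\pm v^Ty/\sqrt\beta$, with $v$ held fixed, and put $\xi_\pm=p_\pm(h)/p_\pm(w)$. The argument of the logarithm is $p_+p_--\|y^\perp\|^2/\beta$, where $y^\perp$ is the component of $y$ orthogonal to $v$. Since $y^\perp=0$ at $w$,

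$$f''\ge\frac\nu2(\xi_+^2+\xi_-^2)\ge\nu\Big(\frac{\xi_+-\xi_-}2\Big)^2 .$$

Now $(\xi_+-\xi_-)/2$ is the derivative of $\operatorname{artanh}(\|y\|/(t\sqrt\beta))$ along $h$. On a curve from $a$ of length less than $R$, this function thus stays below $R/\sqrt\nu$. This means that $\|y\|/t<r_0$. So (c) holds, and Lemma 4.1 applies. □

Together with (3) and Theorem 3.1, this proves (2).

### 4.3. Upper Bound for a Simplex

For a simplex, the constant $\rho$ is asymptotically attained by a function resembling Karmarkar's potential [11], taken on a cone wider than $K$.

**Theorem 4.3.** *Fix $R>0$. As $k\to\infty$, we have $\gamma_R=(\rho+o(1))\sqrt k$, uniformly over all LO problems for which $S$ is a simplex.*

**Proof.** By Theorem 3.1, only the upper bound is needed. Choose coordinates with $K=\mathbb R^k_+$ and $t=\mathbf e^Tw/k$. Fix $R<R_0<R_1<R_2$, and put $b=1-e^{-R_2}$, $\nu=b^2k$ and

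$$u=u(w)=bw+(1-b)t\,\mathbf e,\qquad f(w)=-\sum_{i=1}^k\log u_i+(k-\nu)\log t .$$

The mean of the entries of $u$ is $t$. Take $a=\mathbf e$ and

$$T_0=\{w:t=1,\ \|\log u\|\le R_0\},\qquad T=\{w:t=1,\ \|\log u\|_\infty\le R_1,\ \|u-\mathbf e\|\le e^{R_1}\}.$$

The set $T$ is convex, and it lies in $\operatorname{int}S$ because $u_i>1-b$ on $T$. On $T_0$ we have $\|u-\mathbf e\|\le e^{R_0}-1$, so $T_0\subset\operatorname{int}T$. On $T$ the mean of the numbers $1/u_j$ is at least $1$, and therefore

$$\frac{\partial f}{\partial w_i}=-\frac b{u_i}-\frac{1-b}k\sum_j\frac1{u_j}+1-b^2\le b\,(e^{-R_2}-e^{-R_1})<0 .$$

At $\mathbf e$ this derivative equals $-\nu/k$, which gives (b).

For $w\in T$ and a direction $h\neq0$, put $\tau=t(h)$ and $p=u(h)/u-\tau\mathbf e$. Then $u^Tp=0$, so $|\mathbf e^Tp|\le e^{R_1}\|p\|$. Differentiation gives

$$f''=\|p\|^2+2\tau\,\mathbf e^Tp+\nu\tau^2,\qquad -\tfrac12f'''=\sum_ip_i^3+3\tau\|p\|^2+3\tau^2\mathbf e^Tp+\nu\tau^3 .$$

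Scale $h$ so that $\|p\|^2+\nu\tau^2=1$. Then $|\tau|\le\nu^{-1/2}$, so $f''=1+O(k^{-1/2})$ and $|f'''|\le2+O(k^{-1/2})$. Hence, for large $k$, (a) holds with $1\le\kappa=1+O(k^{-1/2})$.

The vector $p$ is the derivative of $\log(u/t)$ along $h$. So on the curves in (c) we have $\|\log(u/t)\|\le(1+O(k^{-1/2}))R\le R_0$ for large $k$. Lemma 4.1 gives $\gamma_R\le(b+o(1))\sqrt k$, and $b$ can be taken arbitrarily close to $\rho$. □

## 5. Self-dual LO Problems

Both orders, $\sqrt n$ and $n^{1/4}$, occur in the class studied in [1]. It consists of the problems

$$\min\{q^Tx:Mx+q\ge0,\ x\ge0\},\qquad M^T=-M,\quad q=(0_{n-1};n),\quad M\mathbf e+q=\mathbf e .$$

First let $n\ge4$ be even, let $Q$ be the cyclic shift matrix of order $n-1$, and take

$$M=\begin{pmatrix}Q-Q^T&\mathbf e\\-\mathbf e^T&0\end{pmatrix}.$$

The kernel of $Q-Q^T$ is spanned by $\mathbf e$. So the first $n-1$ entries of $Mx+q$ are linearly independent forms, and their sum is $(n-1)x_n$. The optimal face is the segment on which they all vanish, and $S$ is a simplex with $k=n-1$. Theorem 4.3 gives $\gamma_R=(\rho+o(1))\sqrt n$.

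Next let $n=2d+1$ and $x=(z;y;x_n)$, with $z,y\in\mathbb R^d$, and take

$$M=\begin{pmatrix}0&-I&2\mathbf e\\I&0&0\\-2\mathbf e^T&0&0\end{pmatrix}. \tag{9}$$

**Theorem 5.1.** *For the problem given by (9), every SCBF has complexity number at least $\sqrt{2d}$, whereas*

$$\rho\,d^{1/4}\le\gamma_R\le\max\{\sqrt2,R\,d^{1/4}\}.$$

*The upper bound is achieved by a barrier whose central path is, as a curve, that of the logarithmic barrier.*

**Proof.** The domain is the product of the simplex $\{z\ge0,\ 2\mathbf e^Tz\le n\}$ and the cone $K=\{0\le y\le2x_n\mathbf e\}$. The point $(0;0;1)$ lies on exactly $2d$ facets, with independent normals, so (1) gives the first claim. The cross-section $S$ is a $d$-cube. For the cube $\alpha(S)=\sqrt d$, with concentric balls. So the bounds on $\gamma_R$ follow from Theorems 3.1 and 4.2.

Now take the function $\varphi_K$ of (8) that results from Theorem 4.2, and add $-2\sum\log z_i-\log(n-2\mathbf e^Tz)$. The added function has $\kappa\le1$ everywhere and is minimal at $z=\mathbf e$. The sum therefore has the same parameters as $\varphi_K$, and its central path is $\{(\mathbf e;\lambda\mathbf e;\lambda):\lambda>0\}$. These points satisfy $x_i(Mx+q)_i=\lambda$ for all $i$, so they form the classical central path. □

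Table 1 compares the local and the global theory. In the last line $S$ is a simple polytope close to a ball, which requires many inequalities by Corollary 3.2.

**Table 1:** Best complexity numbers

| cross-section $S$ | $\gamma_R$ | any SCBF, by (1) |
|---|---|---|
| simplex | $(\rho+o(1))\sqrt k$ | $\ge\sqrt k$ |
| cube | between $\rho(k-1)^{1/4}$ and $\max\{\sqrt2,R(k-1)^{1/4}\}$ | $\ge\sqrt{k-1}$ |
| simple polytope with $\beta\le2$ | $\le\sqrt2\max\{1,R\}$ | $\ge\sqrt{k-1}$ |

## 6. Bounded Convex Domains

The barrier $\varphi$ in (8) has its whole central path near the optimal face, and its parameter $\nu(x)$ is not controlled far from the path. We now localize only $\kappa$. Let $D$ be any bounded open convex set. Let $\gamma_R^*$ be the infimum of $\kappa\sqrt\nu$ over those $(\kappa,\nu,R)$-barriers that satisfy $\nu(x)\le\nu$ for *all* $x\in D$. Put

$$D(\varepsilon)=\{x\in\overline D:t(x)\le\varepsilon\},\qquad\alpha^*=\sup_{\varepsilon>0}\alpha(D(\varepsilon)).$$

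By John's theorem, $\alpha^*\le n$.

**Theorem 6.1.** *There are an absolute constant $C$ and a number $c(R)>0$, depending only on $R$, such that for every bounded $D$ and every nonzero linear objective*

$$c(R)\sqrt{\alpha^*}\le\gamma_R^*\le C(1+R)\sqrt{\alpha^*}.$$

The lower bound adapts the classical rounding argument [10, 12]. Most of the work goes into the upper bound.

### 6.1. Lower Bound for $\gamma_R^*$

Take $\kappa=1$, $x=x(\mu)$ and $\varepsilon=t(x)+\nu\mu$. Every $\varepsilon>0$ arises in this way. By Lemma 2.2(i), the $\|\cdot\|_x$-ball of radius $\rho$ about $x$ lies in $\overline D$. By symmetry $t\le2t(x)\le\varepsilon$ on this ball, so it lies in $D(\varepsilon)$.

The global bound $\nu$ means that $e^{-\varphi/\nu}$ is concave. Hence $\varphi((x+y)/2)\le\varphi(x)+\nu\log2$ for $y\in\overline D$. For $y\in D(\varepsilon)$, Lemma 2.2(ii) applied to this midpoint gives $\rho\|y-x\|_x\le3\nu+2R$. Thus $\rho^2\alpha^*\le3\nu+2R$.

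Finally, let $\nu_0=\sup_\mu\nu(x(\mu))>0$. Since $t\ge0$ on the ball above, (5) gives

$$\rho\mu\sqrt{\nu(x(\mu))}\le t(x(\mu))\le\nu_0\mu.$$

Hence $\nu\ge\nu_0\ge\rho^2$, and $\rho^2\alpha^*\le(3+2R/\rho^2)\nu$. This proves the lower bound.

### 6.2. Norms Associated with the Level Sets

We shall construct the Legendre transform of the barrier, for which the central path lies in a fixed plane. Scale $c$ so that $\max_{\overline D}t=1$. Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$, and $\mathcal A_+$ the open cone of those that are positive on $\overline D$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

Put $\beta=2\alpha^*$ and fix an optimal point $x^*$. For $j=0,1,\dots$, let $D_j=D(2^{-j})$, and choose $x_j\in\overline D$ with $t(x_j)=2^{-j}$. By (3) there are $z_j$ and $E_j$ with $z_j+E_j\subseteq D_j\subseteq z_j+\beta E_j$. For $s\in\mathcal A$ put $|s|_j=2^j\max_{D_j}|s|$. Then

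$$|s(x)|\le2|s|_j\,(t(x)+2^{-j}),\qquad x\in\overline D. \tag{10}$$

This is clear on $D_j$. For other $x$ it follows by extrapolating from $x^*$ and the point of the segment $[x^*,x]$ where $t=2^{-j}$.

**Lemma 6.2.** *There are Euclidean norms $N_j$ and linear forms $L_j$ on $\mathcal A$ such that*

*(i) $|s|_j\le2N_j(s)$ and $N_i(s)\le4^{|i-j|}N_j(s)$;*

*(ii) $N_j(s)\le3\beta L_j(s)$ if $s\ge0$ on $D$;*

*(iii) $N_j(s)\lesssim1$ and $L_j(s)\asymp1$ for $s=t$ and for the constant function $s=2^{-j}$.*

**Proof.** Let $r_j(s)=\max_{h\in E_j}\nabla s^Th$, which is a Euclidean norm of $\nabla s$. Put

$$P_j(s)=2^j\big(s(z_j)^2+\beta^2r_j(s)^2\big)^{1/2}.$$

The outer ellipsoid gives $|s|_j\le\sqrt2P_j(s)$. If $s\ge0$ on $D_j$, the inner ellipsoid gives $r_j(s)\le s(z_j)$, so $P_j(s)\le\sqrt2\,\beta\,2^js(z_j)$.

Let $\hat s=(1-2^jt)s(x^*)+2^jt\,s(x_j)$. On $D_j$ its values are convex combinations of $s(x^*)$ and $s(x_j)$. Define

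$$\bar N_j(s)^2=P_j(s-\hat s)^2+4^j\big(s(x^*)^2+s(x_j)^2\big),\qquad\bar L_j(s)=2^j\big(s(z_j)+s(x^*)+s(x_j)\big).$$

Then $|s|_j\le|s-\hat s|_j+|\hat s|_j\le\sqrt3\,\bar N_j(s)$. If $s\ge0$ on $D$, then

$$\bar N_j(s)\le P_j(s)+P_j(\hat s)+\bar L_j(s)\le3\beta\bar L_j(s).$$

Since $\hat s=s$ for $s=t$ and for constants, $\bar N_j(t)=1$ and $\bar N_j(1)=\sqrt2\cdot2^j$. Also $1\le\bar L_j(t)\le2$ and $\bar L_j(1)=3\cdot2^j$.

Every $s$ is a difference of two elements of $\mathcal A_+$, so $\bar N_i(s)$ and $\bar L_i(s)$ are $O(2^i)$ for fixed $s$. The series

$$N_j^2=\sum_{i\ge0}16^{-|i-j|}\bar N_i^2,\qquad L_j=\sum_{i\ge0}4^{-|i-j|}\bar L_i$$

therefore converge. Property (i) follows from $N_j\ge\bar N_j$ and the form of the weights. Properties (ii) and (iii) follow by summation, using $N_j\le\sum_i4^{-|i-j|}\bar N_i$. □

### 6.3. Estimation of the Directional Derivatives

The function $G_i=L_i-N_i/(6\beta)$ is concave, and $L_i/2\le G_i\le L_i$ on $\mathcal A_+$. With $p=14$ and a large constant $A$, define on $\mathcal A_+$

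$$u_i=\log\frac{2^{i/2}}{G_i},\qquad u_*(s)=\frac1{2n+2}\log\int_Ds(x)^{-n-1}dx-\frac12\log s(x_0)-A,$$

$$\Phi=\frac1p\log\Big(e^{pu_*}+\sum_{i\ge0}e^{pu_i}\Big).$$

All these functions are convex, and each decreases by $\log\lambda$ when $s$ is multiplied by $\lambda$. The integral is a multiple of the characteristic function of $\mathcal A_+$; see Güler [7]. It diverges if $s$ vanishes at a point of $\overline D$. So, by Fatou's lemma, $\Phi$ tends to infinity at the boundary of $\mathcal A_+$.

Fix $s\in\mathcal A_+$ and $h\in\mathcal A$, and put $|h|_s=\max_{\overline D}|h|/s$. Since $G_i$ is concave and positive on $\mathcal A_+$, we have $|u_i'|\le|h|_s$. Differentiating under the integral gives $|u_*'|\le|h|_s$ and $|u_*'''|\le C_n|h|_s^3$, where $C_n\ge1$ depends only on $n$. With $b_i=N_i''/(6\beta G_i)\ge0$,

$$u_i''=u_i'^2+b_i,\qquad u_i'''=2u_i'^3+3u_i'b_i+\frac{N_i'''}{6\beta G_i}. \tag{11}$$

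Since $N_i^2$ is quadratic, $N_i'''=-3N_i'N_i''/N_i(s)$. Together with $|N_i'|\le N_i(h)$ and $N_i''\le N_i(h)^2/N_i(s)$, this gives

$$|u_i'''|\le3|h|_s\,u_i''+\frac{N_i(h)^3}{2\beta G_i(s)N_i(s)^2}. \tag{12}$$

On a compact subset of $\mathcal A_+$, both $G_i(s)$ and $N_i(s)$ are at least a constant times $2^i$. There $e^{pu_i}=O(2^{-7i})$, and the first three derivatives of $u_i$ are $O(8^i)$. So $\Phi$ is $C^3$ and may be differentiated termwise. Put $\pi_i=e^{p(u_i-\Phi)}$ and $d_i=u_i'-\Phi'$. Summing over all indices, including $*$, we have

$$\Phi''=\sum\pi_i(u_i''+pd_i^2),\qquad\Phi'''=\sum\pi_i(u_i'''+3pd_iu_i''+p^2d_i^3). \tag{13}$$

The Hessian of $\Phi$ is positive definite. Indeed, if $h\neq0$ and $b_0=0$, then $h$ is parallel to $s$, and so $u_0'\ne0$.

We now estimate (13) near the ray through $t+\varepsilon$, for $\varepsilon>0$. If $\varepsilon\le1$, put $\bar s=t+\varepsilon$ and choose $j$ with $2^{-j}\le\varepsilon<2^{1-j}$. If $\varepsilon>1$, put $\bar s=1+t/\varepsilon$ and $j=0$. In both cases $\bar s/(t+2^{-j})$ lies between $\frac12$ and $2$ on $\overline D$, and $N_j(\bar s)\lesssim1$. Let

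$$U=\{s\in\mathcal A:N_j(s-\bar s)\le\tfrac1{16}\}.$$

For $s\in U$, (10) shows that $s/(t+2^{-j})$ lies between $\frac14$ and $3$ on $\overline D$. With Lemma 6.2 and (10), this gives

$$G_i(s)\asymp1+2^{i-j},\qquad N_i(s)\ge2^{i-1}s(x_i)\ge\tfrac18,\qquad N_j(s)\lesssim1,\qquad|h|_s\le16N_j(h). \tag{14}$$

Thus $e^{u_i}\asymp2^{j/2}2^{-|i-j|/2}$. Also $e^{u_*}\le C_De^{-A}2^{j/2}$, where $C_D$ depends only on $D$. We can therefore choose $A$, independently of $\varepsilon$, such that on $U$

$$\pi_*\le\frac1{\beta C_n},\qquad\pi_i\asymp128^{-|i-j|}\quad(i\ge0).$$

Substitute (12) and (14) into (13), and use $|d_i|\le2|h|_s$ and $N_i(h)^3\le64^{|i-j|}N_j(h)^3$. The result is

$$|\Phi'''|\lesssim N_j(h)\,\Phi''+N_j(h)^3/\beta. \tag{15}$$

For a lower bound on $\Phi''$, write $h=\lambda s+h^\perp$, with $h^\perp$ orthogonal to $s$ in the inner product of $N_j$. Then $N_j''=N_j(h^\perp)^2/N_j(s)$. The derivative of $u_j$ along $s$ is $-1$, so $|\lambda|\le|u_j'|+16N_j(h^\perp)$. Hence, by (11), (13) and (14),

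$$N_j(h)^2\lesssim u_j'^2+N_j''\lesssim\beta u_j''\lesssim\beta\Phi''. \tag{16}$$

By (15) and (16), $\beta|\Phi'''|\lesssim(\beta\Phi'')^{3/2}$ on $U$. Put

$$F=\nu\Phi,\qquad\nu=C_1(1+R)^2\beta,$$

where $C_1$ is a large absolute constant. Then on $U$ we have $|F'''|\le2(F'')^{3/2}$ and $F''\ge(16R)^2N_j(h)^2$. By the second inequality, curves from $\bar s$ of $F$-length less than $R$ stay in $U$. By homogeneity we conclude that, for all $\lambda,\varepsilon>0$,

$$|F'''|\le2(F'')^{3/2}\quad\text{on all curves from }\lambda(t+\varepsilon)\text{ of }F\text{-length less than }R. \tag{17}$$

### 6.4. Upper Bound for $\gamma_R^*$

We return to $D$ by a Legendre transformation, as in [12, Section 2.4]. Put

$$\varphi(x)=\sup_{s\in\mathcal A_+}\{-s(x)-F(s)\}.$$

Let $x\in D$. On $\mathcal A_+$ the value $s(x)$ is at least a positive multiple of $|s|_0$. Moreover $F\ge-\nu\log L_0$, and $F$ tends to infinity at the boundary. So the supremum is attained at a unique $s_x$. It is characterized by $\nabla F(s_x)[g]=-g(x)$ for all $g\in\mathcal A$. The map $x\mapsto s_x$ is $C^2$, and $\nabla\varphi(x)=-\nabla s_x$, where $\nabla s_x$ is the slope of the affine function $s_x$. Hence $\varphi$ is $C^3$.

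Let $h$ be the derivative of $x\mapsto s_x$ in a direction $v\ne0$. Then $\nabla^2F(s_x)[h,g]=-\nabla g^Tv$ for all $g$, so $h\ne0$. This identity and its derivative give, along $v$,

$$\varphi'=\nabla^2F(s_x)[h,s_x],\qquad\varphi''=\nabla^2F(s_x)[h,h],\qquad\varphi'''=-\nabla^3F(s_x)[h,h,h].$$

Thus $\varphi$ has a positive definite Hessian, and $x\mapsto s_x$ preserves lengths. Since $\nabla^2F(s)[s,s]=\nu$, the Cauchy–Schwarz inequality gives $\nu(x)\le\nu$ on all of $D$.

If $x$ is a boundary point of $D$, choose a nonzero $g\in\mathcal A$ with $g\ge0$ on $D$ and $g(x)=0$. Then $L_i(g)>0$ for all $i$, by Lemma 6.2(ii). Dominated convergence gives $F(1+\lambda g)\to-\infty$ as $\lambda\to\infty$. So $\varphi(x)=\infty$, and by lower semicontinuity $\varphi$ tends to infinity at the boundary. As $D$ is bounded, all $\mu$-centers exist.

At $x=x(\mu)$ we have $\nabla s_x=c/\mu$, so $s_x=(t+\varepsilon)/\mu$ for some $\varepsilon>0$. By (17), $\varphi$ is a $(1,\nu,R)$-barrier, with $\nu=2C_1(1+R)^2\alpha^*$. This completes the proof of Theorem 6.1. □

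As an example, minimize $t$ over the pyramid $\{(t,y)\in\mathbb R^n:\|y\|_\infty\le t\le1\}$. The pyramid contains a ball of radius $\frac14$, has diameter at most $2\sqrt n$, and is homothetic to all its level sets. So $\gamma_R^*=O(n^{1/4})$ for fixed $R$, while every SCBF has complexity number at least $\sqrt n$, by (1).

## 7. Conclusions

Three remarks summarize the results. First, for fixed $R$, the gain from localization depends on degeneracy. At a nondegenerate optimal face the bound (1) weakens by at most the factor $1-e^{-R}$. At a degenerate one the gain can be a power of the dimension, but with $O(k)$ inequalities the complexity number stays at least of order $k^{1/4}$. Second, shrinking the radius lowers $\gamma_R$ without helping the method. The factor $\gamma/\rho$ in Proposition 2.3 is at least $\sqrt{\alpha(S)}$ for every $R$. Third, the upper bounds are existence results. The constructions use the optimal face or roundings of the level sets, so they do not by themselves give a faster algorithm.

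Two questions remain. One is the exact growth of $\gamma_R$ with $R$ when $S$ is a cube. The other is whether barriers like those of Theorems 5.1 and 6.1 can be evaluated efficiently for a useful class of degenerate problems.
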